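# Motif Statistics and Correlations in Stable, Strongly Coupled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The resumming formula of Hu, Trousdale, Josić and Shea-Brown expresses the population-averaged covariances of a linearly responding network through its chain and diverging motifs. It assumes that two spectral radii are below one. We resum the same statistics without either assumption. For every stable network, meaning that the eigenvalues of the interaction matrix have real part below one, we bound the truncation error in terms of the singular values, a stability margin and a resolvent bound.

We then determine how large the motifs must be. Consider excitatory-inhibitory networks with at most $N$ cells, degrees at most $d$, weights at most $1/\sqrt d$ in magnitude, and fixed stability constants. To predict the normalized population covariances to a small fixed accuracy, chain and diverging motifs with $\Theta(\min\{\sqrt d,N^{1/3}\})$ edges are sufficient and, in the worst case, necessary. When $d\le N^{2/3}$, counting motifs of every other shape does not improve this order.

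## 1 Introduction

Neurons in a recurrent circuit fluctuate together, and the size of these shared fluctuations depends on the wiring. Complete wiring diagrams are hard to obtain, whereas the frequencies of small subgraphs, or *motifs*, can be sampled (Song et al., 2005). It is therefore natural to ask how much of the collective activity these frequencies determine.

Within linear response theory, covariances are sums over paths in the network (Pernice et al., 2011; Trousdale et al., 2012). Hu et al. (2013, Propositions 4.1 and 5.1) rearranged this sum into a formula that involves only chains and pairs of chains leaving a common cell. Its coefficients, the *motif cumulants*, were later applied to higher order correlations, transfer functions and dimensionality (Hu et al., 2014, 2018; Recanatesi et al., 2019).

These expansions are power series in the coupling, and they are restricted by spectral radius conditions. Models of cortex often give each of $d$ inputs a weight of order $1/\sqrt d$ (van Vreeswijk and Sompolinsky, 1996; Renart et al., 2010). The spectral radii can then be of order $\sqrt d$ even though the dynamics are stable. Hu et al. (2013) list their spectral assumption as a limitation and strong coupling as a direction for extension.

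Do chain and diverging motifs of limited size still determine average covariances in this regime? If so, how large must they be, and would other motifs do better? We give three answers.

1. The same statistics admit a resumming that is valid whenever the linear response covariance is defined. Its error can be bounded from the motif data and the norm of the covariance matrix. In stable networks the error decays at an explicit rate (Theorem 4.1).
2. For weights at most $1/\sqrt d$, fixed stability constants and $2\le n\le\sqrt N/32$, the best worst-case error obtainable from chain and diverging motifs with at most $n$ edges is
$$\exp\Big(-\Theta\big(\max\{n/\sqrt d,\ n^{3/2}/\sqrt N\}\big)\Big),$$
up to constant factors. If also $10nd\le N$, the lower bound holds against connected motifs of every shape (Theorem 5.1).
3. Under any prescribed bounds $\sigma_1\ge\sigma_2\ge\dots\ge1$ on the singular values, with fixed stability constants and small target error, the motif size we use is optimal to within a logarithmic factor (Theorem 5.2).

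Sections 2 and 3 set up the model and the motif statistics. Section 4 develops the resumming, and Section 5 treats the required motif size. The Discussion credits the methods we borrow from numerical linear algebra and graph reconstruction. Proofs are in the appendices.

## 2 Linear networks and measures of collective activity

### 2.1 Linear response approximation

Let $K$ be the $N\times N$ interaction matrix, so that $K_{ij}$ is the response of cell $i$ to cell $j$. We allow complex entries, which arise at nonzero frequencies. If $I-K$ is invertible, the cross-spectrum in units of the uncoupled power spectrum is
$$C=(I-K)^{-1}(I-K^*)^{-1}.$$
Heterogeneous cells lead to the same expression after a diagonal rescaling (Hu et al., 2013, Sec. 6).

For an $N\times M$ matrix $U$ with orthonormal columns, we want to predict
$$S=U^*CU.$$
In applications the columns of $U$ are normalized indicators of populations. Then $S_{XY}$ is $\sqrt{N_XN_Y}$ times the mean covariance between populations $X$ and $Y$, and $S=I$ for uncoupled cells.

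We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\Psi$ for the spectral radius, and $s_1\ge s_2\ge\cdots$ for the singular values of $K$.

### 2.2 Stability

For $0<\delta\le1\le\Gamma$, call $K$ **$(\delta,\Gamma)$-stable** if $zI-K$ is invertible and
$$\|(zI-K)^{-1}\|\le\Gamma\qquad\text{whenever }\operatorname{Re}z\ge1-\delta. \tag{1}$$

Such constants exist exactly when all eigenvalues of $K$ have real part below one. Indeed, in that case put
$$\Gamma_0=\max\Big\{1,\ \sup_{\omega\in\mathbb R}\|((1+i\omega)I-K)^{-1}\|\Big\}.$$
The maximum principle and a Neumann series give (1) with $\delta=1/(2\Gamma_0)$ and $\Gamma=2\Gamma_0$. For the rate model $\dot x=-x+Kx+\text{noise}$, this is ordinary dynamical stability, and the supremum is the peak gain over frequencies.

Every $K$ with $\Psi(K)<1$ is stable. Skew-symmetric and negative semidefinite real matrices are $(1/2,2)$-stable however large their entries are.

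## 3 Graphical structure of the network

A *motif* is a finite directed graph with a population assigned to each vertex. Its *count* is the number of maps from its vertices to cells that respect populations and send edges to connections. As in Hu et al. (2013), a cell may be used more than once. The *weighted count* weights each map by the product of the corresponding entries of $K$. A *path motif* is a path whose edges are oriented arbitrarily.

The *motif moments* are the $M\times M$ matrices
$$\mu_{a,b}=U^*K^a(K^*)^bU,\qquad a,b\ge0.$$
Their entries are normalized sums of weighted counts of the path motifs in which chains of lengths $a$ and $b$ leave one cell. These are chain motifs if $ab=0$ and diverging motifs otherwise.

Put $H=UU^*$, $\Theta=I-H$ and $K_a=(K\Theta)^{a-1}K$. The motif cumulants are
$$\kappa_a=U^*K_aU,\qquad \kappa_{a,b}=U^*K_a\Theta K_b^*U.$$
Inserting $I=H+\Theta$ between consecutive factors writes each moment as the cumulant of the same shape plus products of smaller cumulants. Hence moments and cumulants with at most $n$ edges carry the same information.

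## 4 Impact of chain and diverging motifs in stable networks

### 4.1 First theory: series in the motif cumulants

Hu et al. (2013) proved that if $\Psi(K)<1$ and $\Psi(K\Theta)<1$, then
$$S=\Big(I-\sum_{a\ge1}\kappa_a\Big)^{-1}\Big(I+\sum_{a,b\ge1}\kappa_{a,b}\Big)\Big(I-\sum_{b\ge1}\kappa_b^*\Big)^{-1}. \tag{2}$$

Stability alone does not make these series converge. Consider an inhibitory version of the example that they attribute to C. Hoffman. Let $U$ be the uniform unit vector, let $y$ be the normalized indicator of half the cells, and let $K=-g\,yy^T$ with $g>0$. This network is $(1/2,2)$-stable. However, $\kappa_a=(-g/2)^a$, so the series diverge for $g\ge2$.

### 4.2 Improved theory: resumming by least squares

Fix $m\ge1$. Define two block matrices and a block column, indexed by $0\le a,b<m$:
$$G_{ab}=\mu_{a,b},\qquad Q_{ab}=\mu_{a,b}-\mu_{a+1,b}-\mu_{a,b+1}+\mu_{a+1,b+1},\qquad \mathbf b_a=\mu_{a,0}-\mu_{a+1,0}.$$
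With $Q^+$ denoting the Moore–Penrose inverse, set
$$S_m=\mathbf b^*Q^+\,G\,Q^+\mathbf b,\qquad \eta_m=\|I-\mathbf b^*Q^+\mathbf b\|^{1/2}. \tag{3}$$
Both use only chain and diverging motifs with at most $2m$ edges. Neither requires knowledge of $\delta$, $\Gamma$ or the singular values.

To state the rate of convergence, choose a level $r\ge1$. Let $j$ be the number of singular values of $K$ that exceed $r$, and put
$$\Lambda(r)=\min\Big\{\sum_{i\le j}\log\Big(1+\frac{s_i}{r}\Big),\ \ (j+1)\log(250\,\Gamma r)\Big\}. \tag{4}$$

**Theorem 4.1.** *Suppose that $I-K$ is invertible.*

*(a) For every $m\ge1$,*
$$\|S-S_m\|\le2\|C\|\,\eta_m.$$
*Moreover $1\ge\eta_1\ge\eta_2\ge\cdots$, and $S_m=S$ for $m\ge\min\{N,\operatorname{rank}K+1\}$.*

*(b) If $K$ is $(\delta,\Gamma)$-stable, $r\ge1$ and $m\ge1600\,\Lambda(r)$, then*
$$\eta_m\le\Gamma\exp\Big(1-\frac{\delta m}{1000\,r}\Big),\qquad \|S-S_m\|\le6\Gamma^3\exp\Big(-\frac{\delta m}{1000\,r}\Big). \tag{5}$$

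The proof is in Appendix A. The theorem covers every network allowed in (2) and places no condition on $K\Theta$. In the example of Section 4.1 it gives $S_2=S$ for every $g>0$.

**Corollary 4.2.** *Let $K$ be $(\delta,\Gamma)$-stable.*

*(a) The bounds (5) hold for every $m\ge1$ with*
$$r=\max\big\{1,\ \min(\|K\|,\ 40\|K\|_F/\sqrt m)\big\}.$$

*(b) Suppose that $K$ is the sum of a matrix of rank at most $j$ and a matrix of norm at most $r$, where $r\ge1$. For $0<\varepsilon<1$, we have $\|S-S_m\|\le\varepsilon$ once*
$$m\ge1600(j+1)\log(250\,\Gamma r)+\frac{1000\,r}{\delta}\log\frac{6\Gamma^3}{\varepsilon}.$$

*Proof.* If $r\ge\|K\|$, then $\Lambda(r)=0$. In general $\Lambda(r)\le\|K\|_F^2/r^2$, because $\log(1+x)\le x^2$ for $x\ge1$. This gives (a). In (b), at most $j$ singular values exceed $r$, and we use the second entry of (4). ∎

Part (b) applies to a strong low-rank mean connectivity plus a bounded disordered part. For given stability constants, the motif size depends neither on $N$ nor on the strength of the low-rank part. The disordered part need not be stable by itself.

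### 4.3 Why stability is needed

A bound on $\|C\|$ cannot replace (1). To see this, we adapt the cyclic shift example of Nachtigal et al. (1992). Let $U=e_1$ and
$$K^*e_i=2e_{i+1}\quad(i<N),\qquad K^*e_N=g\,e_1,\qquad g\in\{2,4\}.$$
Both matrices satisfy $\|K\|\le4$ and $\|K^{-1}\|\le1/2$, so $\|C\|\le1$. They have the same $\mu_{a,b}$ for all $a,b<N$. Yet
$$S=\frac{4^N-1}{3(g\,2^{N-1}-1)^2},$$
which tends to $1/3$ for $g=2$ and to $1/12$ for $g=4$.

## 5 Motif size in networks of excitatory and inhibitory neurons

### 5.1 Results: matching upper and lower bounds

An *EI network* has an excitatory population, whose columns of $K$ are nonnegative, and an inhibitory population, whose columns are nonpositive. The matrix $U$ consists of their two normalized indicators. Throughout this section, fix $0<\delta\le1/2$ and $\Gamma\ge2$.

Let $\mathcal N(N,d)$ be the class of $(\delta,\Gamma)$-stable EI networks with at most $N$ cells, all in- and out-degrees at most $d$, and $|K_{ij}|\le1/\sqrt d$.

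A *predictor* based on a family of motifs is any function of the population sizes, the set of values taken by the weights, and the weighted and unweighted counts of those motifs. Its error on a network is the operator norm distance from its output to $S$.

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $4\le d\le N$ and put*
$$\Xi=\max\Big\{\frac n{\sqrt d},\ \frac{n^{3/2}}{\sqrt N}\Big\}.$$

*(a) For every $n\ge2$ and every network in $\mathcal N(N,d)$,*
$$\|S-S_{\lfloor n/2\rfloor}\|\le6\Gamma^3e^{-c_1\delta\,\Xi}.$$

*(b) Let $1\le n\le\sqrt N/32$. Every predictor based on path motifs with at most $n$ edges has error at least $c_1e^{-c_2\Xi}$ on some network in $\mathcal N(N,d)$.*

*(c) If in addition $10nd\le N$, the bound in (b) holds for predictors based on all connected motifs with at most $n+1$ cells.*

For a small fixed accuracy, the number of edges needed in chain and diverging motifs is therefore
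$$\Theta\big(\min\{\sqrt d,\ N^{1/3}\}\big).$$
It grows with the degree until $d$ is about $N^{2/3}$ and then saturates. Paths with converging segments do not lower this order at any density. For $d\le N^{2/3}$, part (c) applies to all $n\le\sqrt d/32$, so cycles, trees and all other shapes do not lower it either.

The resumming is also nearly optimal under arbitrary bounds on the large singular values.

**Theorem 5.2.** *Let $\sigma_1\ge\sigma_2\ge\dots\ge1$ and $0<\varepsilon\le e^{-72}$, and put*
$$n_*=\min_{j\ge1}\big(j+\sigma_j\log(1/\varepsilon)\big).$$
*Consider the $(\delta,\Gamma)$-stable EI networks, of any size, with $s_i\le\sigma_i$ for all $i$.*

*(a) For some $m=O_{\delta,\Gamma}(n_*\log n_*)$, the error of $S_m$ is at most $\varepsilon$ on all of them.*

*(b) Every predictor based on connected motifs with at most $n_*/72$ cells has error greater than $\varepsilon$ on one of them.*

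### 5.2 Networks that small motifs cannot tell apart

Both lower bounds come from pairs of networks with exactly equal motif counts. By a *design* with parameters $(k,\rho,\lambda)$ we mean a finite list $\mathcal D$ of subsets, called blocks, of a finite set of points. Each block has at most $k$ points, each point lies in $\rho$ blocks, and each pair of distinct points lies in $\lambda<\rho$ blocks.

**Proposition 5.3.** *Let $\ell\ge2$ be even, let $h\ge1$ be an integer, and let $\mathcal D$ be a design on $2\ell$ points. Let $1/36\le t\le\ell/4$, and define $w>0$ by*
$$t^2=2h(\rho-\lambda)w^2.$$
*There are two EI networks, with skew-symmetric interaction matrices whose entries lie in $\{0,\pm w\}$, such that:*

1. *Both have $N_E=h(10\ell-8)$, $N_I=4|\mathcal D|$, and degrees at most $\max\{4\rho,3hk\}$.*
2. *They have equal counts of every path motif with at most $\ell$ edges. If all blocks are singletons, they have equal counts of every connected motif with at most $\ell+1$ cells. The same holds for weighted counts.*
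3. *Their values of $S_{EE}$ differ by at least $2\cdot10^{-7}\exp(-3\ell/(2t))$.*

Appendix B proves the proposition, and Appendix C deduces the two theorems.

## 6 Discussion

### Summary: predicting covariances at strong coupling

The motifs singled out by Hu et al. (2013) remain sufficient throughout the stable regime, once their statistics are combined as in (3). Strong coupling increases the size of the motifs that must be counted. For fixed stability constants, this size stays bounded when the strong part of the connectivity has bounded rank. With weights at most $1/\sqrt d$, its worst-case order is $\min\{\sqrt d,N^{1/3}\}$.

### Relationship to other studies

Formula (3) is the block version of the minimal residual method GMRES (Saad and Schultz, 1986), applied to $(I-K^*)X=U$. The diverging motif moments form the Gram matrix of its Krylov vectors. Given this observation, Theorem 4.1(a) is standard. Our contributions are the rate in part (b) and the results of Section 5.

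Removing outlying eigenvalues by polynomial factors is an established technique (Axelsson and Lindskog, 1986; Campbell et al., 1996). Treating the resolvent as a meromorphic function, to obtain bounds insensitive to low-rank perturbations, is due to Hyvönen and Nevanlinna (2000). Appendix A follows that idea. Blechta (2021) shows that linear convergence of GMRES persists under compact perturbations. Here the unperturbed part may be unstable, and stability is assumed only for the whole network.

Conjugate gradients on the normal equations handles large singular values without any stability assumption. It uses products in which $K$ and $K^*$ alternate, so it needs statistics beyond those in (2). The balance between outliers and bulk that produces a cube root appears for positive definite systems in Spielman and Woo (2009). Dereziński et al. (2026) prove lower bounds on the number of matrix-vector products needed to solve linear systems. Those bounds concern a different kind of information from subgraph counts.

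Different unions of long paths can have the same small subgraphs (Spinoza and West, 2019). Proposition 5.3 builds on this fact. It adds cell types, stability, a quantitative gap in covariance, and a mixing by designs that reaches dense networks.

### Limitations

Our theorems concern the linear response covariance. They do not show that spiking networks obey linear response at strong coupling. With delays or higher order synaptic kinetics, (1) remains a valid hypothesis on $K$, but it need not coincide with dynamical stability.

The motif statistics are assumed to be exact, and $Q$ can be badly conditioned. The numerical constants are not optimized, and at weak coupling a low order truncation of (2) may be more accurate than (3).

### Extensions

Two questions remain open. For $d\gg N^{2/3}$, our lower bound of order $N^{1/3}$ covers path motifs only, and other shapes might help. We also do not know whether the logarithm in Theorem 5.2(a) is necessary.

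## Appendix A. Proof of Theorem 4.1

Put $T=K^*-I$ and $R(z)=(zI-T)^{-1}$.

### A.1 Part (a)

Let
$$V=[U,\ K^*U,\ \dots,\ (K^*)^{m-1}U],\qquad Y=(I-K^*)V.$$
Then $G=V^*V$, $Q=Y^*Y$ and $\mathbf b=Y^*U$. The orthogonal projection onto the range of $Y$ is $\Pi=YQ^+Y^*$. Since $(I-K^*)^{-1}\Pi U=VQ^+\mathbf b$, we obtain
$$S_m=U^*\Pi C\Pi U,\qquad \eta_m=\|(I-\Pi)U\|.$$
The error bound follows from
$$S-S_m=U^*(I-\Pi)CU+U^*\Pi C(I-\Pi)U.$$
The range of $Y$ grows with $m$, so $1\ge\eta_1\ge\eta_2\ge\cdots$.

If $q$ is a polynomial of degree at most $m$ with $q(0)=1$, then the columns of $q(T)U-U$ lie in the range of $Y$. Hence
$$\eta_m\le\|q(T)\|. \tag{6}$$
The minimal polynomial of $T$ has degree at most $\min\{N,\operatorname{rank}K+1\}$ and does not vanish at $0$. Normalizing it and applying (6) completes part (a).

### A.2 Removing the large eigenvalues

From now on $K$ is $(\delta,\Gamma)$-stable, so $\|R(z)\|\le\Gamma$ for $\operatorname{Re}z\ge-\delta$. Write $\Lambda=\Lambda(r)$.

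**Lemma A.1.** *There are a scalar function $D$, analytic on $\{|z|>2r\}\cup\{\infty\}$, and a point $z_0\in\{12r,\infty\}$ with $D(z_0)=1$, such that $DR$ extends analytically to the same domain and*
$$|D(z)|\le e^\Lambda,\qquad \|D(z)R(z)\|\le e^\Lambda/r\qquad(|z|\ge3r).$$

*Proof.* The singular value decomposition of $K^*$ gives $T=T_0+T_1$, where $\|T_0\|\le r+1\le2r$ and the nonzero singular values of $T_1$ are $s_1,\dots,s_j$. Put $R_0(z)=(zI-T_0)^{-1}$, so that $\|R_0(z)\|\le1/(|z|-2r)$ for $|z|>2r$.

For any square matrix $X$,
$$|\det(I+X)|\le\prod_i(1+s_i(X)),\qquad \|\operatorname{adj}(I+X)\|\le\prod_i(1+s_i(X)). \tag{7}$$
Indeed, the left sides are the products of the $N$ largest and the $N-1$ largest singular values of $I+X$, and $s_i(I+X)\le1+s_i(X)$.

Suppose that the first entry attains the minimum in (4). Take $z_0=\infty$, $X(z)=-R_0(z)T_1$ and $D=\det(I+X)$. Then $DR=\operatorname{adj}(I+X)R_0$. For $|z|\ge3r$, the matrix $X$ has rank at most $j$ and $s_i(X)\le s_i/r$. The claim follows from (7).

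Otherwise take $z_0=12r$. The matrix
$$\Delta=R(z_0)-R_0(z_0)=R(z_0)T_1R_0(z_0)$$
has rank at most $j$ and norm at most $\Gamma+1/(10r)\le1.1\,\Gamma$. We have
$$(zI-T)R(z_0)=(zI-T_0)R_0(z_0)+(z-z_0)\Delta=(zI-T_0)R_0(z_0)\,(I+X(z)),$$
where now
$$X(z)=(z-z_0)(z_0I-T_0)R_0(z)\Delta.$$
This function is analytic for $|z|>2r$, including at infinity, and vanishes at $z_0$. It has rank at most $j$. For $|z|\ge3r$,
$$\|X(z)\|\le\frac{|z|+12r}{|z|-2r}\cdot14r\cdot1.1\,\Gamma\le231\,\Gamma r.$$
With $D=\det(I+X)$ we get
$$DR=R(z_0)\operatorname{adj}(I+X)\,(z_0I-T_0)R_0.$$
By (7), $|D|\le(232\,\Gamma r)^j$ and $\|DR\|\le14\Gamma(232\,\Gamma r)^j\le(250\,\Gamma r)^{j+1}/r$. ∎

**Lemma A.2.** *There is a polynomial $\chi$ of degree at most $5\Lambda$, with $\chi(0)=1$, such that $\chi R$ has no poles in $6r<|z|<\infty$ and*
$$\|\chi(z)R(z)\|\le\frac{e^{15\Lambda}}r\quad(|z|=12r),\qquad |\chi(z)|\le\exp\Big(40\Lambda\Big|\frac z{24r}\Big|^2\Big)\quad(z\in\mathbb C).$$

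*Proof.* Let $z_1,\dots,z_\nu$ be the zeros of $D$ with $6r<|z|\le\infty$, listed with multiplicity.

We first bound $\nu$. In the variable $3r/z$, the function $D$ is analytic on the closed unit disc. These zeros have modulus below $1/2$, and $z_0$ has modulus at most $1/4$. Each of their Blaschke factors therefore has modulus at most $(\frac12+\frac14)/(1+\frac18)=\frac23$ at $z_0$. Dividing out these factors and using the maximum principle gives $1\le e^\Lambda(2/3)^\nu$. Thus $\nu\le2.5\Lambda$.

Next use the variable $\xi=6r/z$, and let
$$B=\prod_{i=1}^\nu\frac{\xi-a_i}{1-\bar a_i\xi},\qquad a_i=\frac{6r}{z_i}.$$
The function $D/B$ has no zeros in $|\xi|<1$ and is bounded there by $e^\Lambda$. So $\Lambda-\log|D/B|$ is harmonic and nonnegative. At $z_0$, where $|\xi|\le1/2$, it is at most $\Lambda$. By Harnack's inequality it is at most $9\Lambda$ throughout $|\xi|\le1/2$. Consequently $|B/D|\le e^{8\Lambda}$ and $\|BR\|\le e^{9\Lambda}/r$ on $|z|=12r$.

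Define
$$\chi(z)=\prod_{i=1}^\nu\big(1-z^2/z_i^2\big),$$
where a zero at infinity contributes the factor $1$. Then $\chi R=(\chi/D)(DR)$ has no poles in $6r<|z|<\infty$.

On $|z|=12r$, the $i$th factor of $B$ has modulus at least $|1-z/z_i|/3$, and $|1+z/z_i|\le3$. Hence $|\chi|\le9^\nu|B|\le e^{6\Lambda}|B|$ there, which gives the first bound. The second follows from $|\chi(z)|\le(1+|z|^2/(36r^2))^\nu$. ∎

Using even factors in $\chi$ makes the exponent in the second bound quadratic in $|z|$. The next step can compensate for growth of this kind along the imaginary axis.

### A.3 Part (b)

Since $\eta_m\le1$, we may assume $\delta m\ge1000r$. Put $k=\lfloor m/9\rfloor$ and $\tau=k\delta/(96r)$. Then
$$k\ge m/10\ge160\Lambda,\qquad \tau\ge\frac{\delta m}{1000r}\ge1.$$

Let $\zeta=z/(24r)$ and $\varphi=1+\zeta+\zeta^2$. This polynomial is familiar from the extragradient method (Korpelevich, 1976). Consider the half-disc $|z|\le12r$, $\operatorname{Re}z\le0$, and write $x=-\operatorname{Re}\zeta$, so that $0\le x\le|\zeta|\le1/2$. Direct expansion gives
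$$|\varphi|^2=1-|\zeta|^2+|\zeta|^4-2x(1-2x+|\zeta|^2)\le1-\tfrac34|\zeta|^2-\tfrac12x,$$
because $1-2x+|\zeta|^2\ge(1-x)^2\ge1/4$. Therefore
$$|\varphi|\le\exp\big(-\tfrac38|\zeta|^2-\tfrac14x\big). \tag{8}$$
By Lemma A.2 and $k\ge160\Lambda$, we have $|\chi\varphi^k|\le1$ on the half-disc and $\|\chi\varphi^kR\|\le1/r$ on its circular boundary.

Let $\psi=k^{-1}\sum_{i=0}^{k-1}\varphi^i$. On the half-disc $|1-\varphi|=|\zeta|\,|1+\zeta|\ge|\zeta|/2$, so
$$|\psi|\le\min\Big\{1,\frac{4}{k|\zeta|}\Big\}=\min\Big\{1,\frac{\delta}{\tau|z|}\Big\}.$$

Take $q=\chi\,\varphi^{2k}\psi^2$. Then $q(0)=1$ and $\deg q\le5\Lambda+8k\le m$. Every pole of $qR$ satisfies $|z|\le6r$ by Lemma A.2, and $\operatorname{Re}z<-\delta$ by stability. Hence
$$q(T)=\frac1{2\pi i}\oint q(z)R(z)\,dz,$$
where the contour bounds $\{|z|<12r,\ \operatorname{Re}z<-\delta\}$.

On the vertical segment, $\|R\|\le\Gamma$ and (8) gives $|\varphi|^k\le e^{-\tau}$. The segment therefore contributes at most
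$$\frac{\Gamma e^{-\tau}}{2\pi}\int_{\mathbb R}\min\Big\{1,\frac\delta{\tau|y|}\Big\}^2dy=\frac{2\delta}{\pi\tau}\,\Gamma e^{-\tau}\le\frac2\pi\,\Gamma e^{-\tau}.$$
The arc has length at most $12\pi r$, and $|\varphi|^k\le e^{-3k/32}\le e^{-9\tau}$ on it. It contributes at most $6e^{-9\tau}$.

As $\tau\ge1$ and $\Gamma\ge1$, the sum is at most $\Gamma e^{-\tau}$. With (6), this proves the first bound in (5). The second follows from part (a), $\|C\|\le\Gamma^2$ and $2e<6$. ∎

## Appendix B. Proof of Proposition 5.3

### B.1 Construction

A *strip* of even length $L$ consists of layers $1,\dots,L-1$ of excitatory cells. Layers $0$ and $L$ are empty. An odd layer has $h$ cells. A nonempty even layer has $4h$ cells, divided into two equal halves labelled $+$ and $-$.

The *links* of the strip are the pairs $\{i,i+1\}$ with $0\le i<L$. The parity of a link is that of $i$. Each nonempty layer lies in exactly one link of each parity. The *target* of a link and a sign consists of the link's odd layer together with the half of its even layer that has that sign.

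Network 1 uses two strips of lengths $\ell$ and $3\ell$. Network 2 uses two strips of length $2\ell$. Each network has $2\ell$ links of each parity. For each parity, identify these links with the points of $\mathcal D$.

For every block, parity and sign, create one inhibitory cell. Connect it reciprocally to all cells in the targets, with that sign, of the links of that parity in the block. If $A$ is the resulting $N_E\times N_I$ zero-one matrix, set
$$K=w\begin{pmatrix}0&-A\\A^T&0\end{pmatrix}.$$
A strip has $h(5L/2-4)$ cells. Cells in odd layers have degree $4\rho$, cells in even layers have degree $2\rho$, and inhibitory cells have degree at most $3hk$. This proves item 1.

### B.2 Reduction to layers

Consider vectors $x$ on the excitatory cells that are constant on each layer. Use the orthonormal coordinates $\xi_i$ given by the normalized layer indicators, with $\xi_0=\xi_L=0$ in each strip. Put
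$$\mathbf e_i=1,\qquad \mathbf v_i=\tfrac32+\tfrac12(-1)^i.$$
The all-ones vector $\mathbf 1_E$ has coordinates $\sqrt h\,\mathbf v$. The degree vector $A\mathbf 1_I$ has coordinates $4\rho\sqrt h\,\mathbf e$.

The sum of $x$ over either target of the link $\{i,i+1\}$ is $\sqrt h(\xi_i+\xi_{i+1})$. Thus the entries of $A^Tx$ do not depend on the sign of the inhibitory cell, and $AA^Tx$ is again constant on layers. The design conditions give
$$\|A^Tx\|^2=2h(\rho-\lambda)\sum_{\text{links}}(\xi_i+\xi_{i+1})^2+4h\lambda\,(\mathbf e^T\xi)^2.$$
On this invariant subspace, therefore,
$$w^2AA^T=t^2Z+\omega\,\mathbf e\mathbf e^T,\qquad \omega=4h\lambda w^2. \tag{9}$$
Here $Z$ is the direct sum, over the two strips, of the tridiagonal matrices with diagonal entries $2$ and adjacent entries $1$.

### B.3 Equal motif counts

We use the following observation. Suppose that a configuration on the line has span $s<\ell$. For even $L\ge\ell$, the number of its translates by even integers that lie in $(0,L)$ increases by one when $L$ increases by two. This number is thus affine in $L$. Its totals over the lengths $(\ell,3\ell)$ and $(2\ell,2\ell)$ agree.

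All connections are reciprocal and join different populations. So a path motif with between $1$ and $\ell$ edges has count zero unless its populations alternate. If they alternate, the count has the form
$$y^T(AA^T)^ay',\qquad y,y'\in\{\mathbf 1_E,\ A\mathbf 1_I\},\quad a\le\ell/2.$$
By (9), this is a polynomial, the same for both networks, in the numbers $y^TZ^by'$ with $y,y'\in\{\mathbf v,\mathbf e\}$ and $b\le\ell/2$. Each such number is a weighted sum over walks of span at most $\ell/2$. The weights are invariant under even translations, so the observation shows that the sums agree.

Suppose now that all blocks are singletons. Place layer $i$ at position $i$, and place the inhibitory cells of link $\{i,i+1\}$ at position $i+\frac12$. A strip with its inhibitory cells is then the part in $(0,L)$ of one infinite network of period two. The image of a connected motif with at most $\ell+1$ cells has span at most $\ell/2$. Apply the observation to each of the finitely many translation classes of maps from the motif into the infinite network.

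Finally, each weighted count is the unweighted count times a sign and a power of $w$, both determined by the motif. This proves item 2.

### B.4 Different covariances

Since $K$ is skew-symmetric, $C=(I-K^2)^{-1}$. Its excitatory block is $(I+w^2AA^T)^{-1}$. With $J=I+t^2Z$, equation (9) gives
$$S_{EE}=\frac{\mathbf v^T(J+\omega\,\mathbf e\mathbf e^T)^{-1}\mathbf v}{10\ell-8}. \tag{10}$$

Define $u>0$ by $\sinh u=1/(2t)$, and put $\theta=\tanh u$. Then $\theta^2=1/(1+4t^2)$. For a vector with entries $y_i=\alpha+\beta(-1)^i$, put $\gamma(y)=\alpha\theta^2+\beta$. On a strip of length $L$,
$$(J^{-1}y)_i=\alpha\theta^2+\beta(-1)^i-\gamma(y)f_i,\qquad f_i=(-1)^i\,\frac{\cosh(u(2i-L))}{\cosh(uL)}. \tag{11}$$
Indeed, the right side vanishes at $i=0$ and $i=L$. It satisfies the required recurrence because $2t^2\cosh2u=1+2t^2$.

Summing geometric series gives
$$\sum_{i=1}^{L-1}f_i=\theta\tanh(uL)-1,\qquad \sum_{i=1}^{L-1}(-1)^if_i=\theta^{-1}\tanh(uL)-1.$$
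The strip's contribution to $y^TJ^{-1}y$ is therefore an affine function of $L$ minus $\gamma(y)^2\theta^{-1}\tanh(uL)$. Writing $J_1,J_2$ for the matrices of the two networks, we obtain
$$y^T(J_1^{-1}-J_2^{-1})y=\frac{\gamma(y)^2}{\theta}\,\Phi(u\ell),\qquad \Phi(x)=2\tanh2x-\tanh x-\tanh3x. \tag{12}$$

It remains to include the rank-one term in (10). For $\omega>0$, the Sherman–Morrison formula gives
$$\mathbf v^T(J+\omega\,\mathbf e\mathbf e^T)^{-1}\mathbf v=\min_{c\in\mathbb R}\Big[(\mathbf v-c\,\mathbf e)^TJ^{-1}(\mathbf v-c\,\mathbf e)+\frac{c^2}\omega\Big].$$
For network 1 the minimizer is
$$c=\frac{\mathbf v^TJ_1^{-1}\mathbf e}{\mathbf e^TJ_1^{-1}\mathbf e+1/\omega}.$$
By (11), $J_1^{-1}\mathbf e$ has entries $\theta^2(1-f_i)\ge0$. Since $1\le\mathbf v_i\le2$, it follows that $0\le c\le2$. If $\omega=0$, take $c=0$.

Using this $c$ as a trial value for network 2 shows that the numerators in (10) differ by at least the quantity (12) with $y=\mathbf v-c\,\mathbf e$. For this vector,
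$$\gamma(y)\ge\frac{1-\theta^2}2=\frac{2t^2}{1+4t^2}\ge\frac1{650}.$$
Since $\theta\le u$, we conclude that
$$S^{(1)}_{EE}-S^{(2)}_{EE}\ge\frac1{10\cdot650^2}\,\frac{\Phi(x)}x,\qquad x=u\ell.$$

The assumption $t\le\ell/4$ gives $\sinh u\ge2/\ell\ge\sinh(1/\ell)$, so $x\ge1$. Also $x\le\ell/(2t)$. For $x\ge1$,
$$\Phi(x)=\frac{\tanh x}{\cosh2x}\Big(1-\frac{\cosh x}{\cosh3x}\Big)\ge\tfrac12e^{-2x}.$$
Together with $x\le e^{x-1}$, this gives $\Phi(x)/x\ge e^{-3x}$ and proves item 3. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.2

The networks of Proposition 5.3 are skew-symmetric, so they are $(\delta,\Gamma)$-stable for the constants fixed in Section 5. A predictor that receives the same data from both must err, on one of them, by at least half the gap in item 3.

### C.1 Theorem 5.1(a)

Absolute row and column sums of $K$ are at most $\sqrt d$, so $\|K\|\le\sqrt d$. There are at most $Nd$ connections, so $\|K\|_F^2\le N$.

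Let $m=\lfloor n/2\rfloor\ge n/3$. If $m\ge N$, then $S_m=S$. Otherwise Corollary 4.2(a) applies with $r\le\min\{\sqrt d,\ 40\sqrt{N/m}\}$. Then $m/r\ge\Xi/210$, and the claim follows from (5). ∎

### C.2 Theorem 5.1(b) and (c)

Put $\ell=2n$, so that $N\ge256\ell^2$, and let
$$t=\min\Big\{\frac\ell4,\ \frac1{72}\sqrt{\min(d,N/\ell)}\Big\}.$$
Then $t\ge1/36$ and $3\ell/(2t)\le6+306\,\Xi$. It suffices to choose $h$ and $\mathcal D$ so that the networks have at most $N$ cells, have degrees at most $d$, and satisfy
$$2h(\rho-\lambda)/d\ge t^2. \tag{13}$$
The last condition says that $w\le1/\sqrt d$.

*Case 1: $5\ell d\le N$, that is, $10nd\le N$.* Let $h=\rho=\lfloor d/4\rfloor\ge d/8$, and let $\mathcal D$ contain each singleton $\rho$ times. There are at most $18\ell h\le N$ cells, and the degrees are at most $4h\le d$. The left side of (13) is at least $d/32$. Since the blocks are singletons, this proves (c), and also (b) in this case.

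*Case 2: $5\ell d>N$.* By Bertrand's postulate there is a prime $P$ with $2\ell\le P\le4\ell$. Put
$$k=\Big\lceil\frac{\ell d}N\Big\rceil,\qquad h=\Big\lfloor\frac N{20\ell}\Big\rfloor\ge\frac N{40\ell},\qquad \nu=\Big\lfloor\frac N{16P(P-1)}\Big\rfloor\ge1.$$
Then $k\le\ell\le P/2$ and $k\le5\ell d/N$.

For each of the $P(P-1)$ affine bijections of $\mathbb Z/P\mathbb Z$, take the image of $\{1,\dots,k\}$ and intersect it with $\{1,\dots,2\ell\}$. Let $\mathcal D$ list each of these sets $\nu$ times. Exactly one affine bijection sends a given ordered pair of distinct points to another. Hence $\mathcal D$ is a design with
$$\rho=\nu k(P-1),\qquad \lambda=\nu k(k-1),\qquad \rho-\lambda\ge\rho/2.$$

We have $N/32\le|\mathcal D|\le N/16$ and $\rho=|\mathcal D|k/P$, so $d/128\le\rho\le5d/32$. There are at most $N/2+N/4$ cells. The degrees are at most $d$, since $4\rho\le5d/8$ and $3hk\le3d/4$. Finally,
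$$\frac{2h(\rho-\lambda)}d\ge\frac{h\rho}d\ge\frac N{5120\,\ell}\ge t^2.$$
This verifies (13) and completes (b). ∎

### C.3 Theorem 5.2

For (a), let $j$ attain the minimum that defines $n_*$. Each matrix in the class is the sum of a matrix of rank less than $j$ and a matrix of norm at most $\sigma_j$. Both $j$ and $\sigma_j\log(1/\varepsilon)$ are at most $n_*$, so Corollary 4.2(b) gives the claim.

For (b), note that $n_*\ge72$, and put $\ell=2\lfloor n_*/72\rfloor$. Since $18\ell\le n_*/2$, the definition of $n_*$ gives
$$\sigma_{18\ell}\ge\frac{n_*}{2\log(1/\varepsilon)}.$$
Apply Proposition 5.3 with $h=1$, each singleton listed once, and $t=\min\{\ell/4,\ \sigma_{18\ell}/3\}$.

The networks have at most $18\ell$ cells and degrees at most $4$. Thus $\|K\|\le4w=2\sqrt2\,t\le\sigma_{18\ell}$, and both belong to the class. Their counts agree for all connected motifs with at most $\ell+1\ge n_*/72$ cells.

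Moreover $3\ell/(2t)\le6+\frac14\log(1/\varepsilon)$. The gap in $S_{EE}$ is therefore at least $2\cdot10^{-7}e^{-6}\varepsilon^{1/4}$, which exceeds $2\varepsilon$ when $\varepsilon\le e^{-72}$. ∎
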